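\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\TT}{\mathsf{T}}
\DeclareMathOperator{\res}{Res}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

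\title{Multivariate CARMA autocovariances and finite sums of\\
independent Ornstein-Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known decompositions of a multivariate continuous-time ARMA (MCARMA) process into
Ornstein-Uhlenbeck processes have summands which are in general complex-valued and dependent.
We determine when real and independent summands can reproduce the autocovariance function, and
hence the law in the Gaussian case. Fix $d$ and $r$, and consider the stationary
$d$-dimensional MCARMA$(p,p-r)$ processes with distinct latent roots whose spectral density is
non-degenerate at every frequency, including infinity. We prove that all of them have the
autocovariance function of a finite sum of independent MCAR$(r)$ processes if and only if
$d\ge2$ and $dr\ge6$. The summands can then be driven by independent portions of one L\'evy
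process. Thus, from dimension six on, such an MCARMA$(p,p-1)$ process has the second-order
structure of a multivariate supOU process with a finitely supported mixing measure. If the noise
covariances of the summands are left free, $114p+N_0$ Ornstein-Uhlenbeck processes suffice,
where $N_0$ depends on a conditioning constant of the model but not on $p$ or the dimension.
The finite decomposition has a counterpart for VARMA processes.
\end{abstract}

\noindent\emph{AMS Subject Classification:} Primary: 60G10, 62M10. Secondary: 60G51, 30E05.

\smallskip
\noindent\emph{Keywords:} aggregation, autocovariance function, latent root, MCARMA process,
Ornstein-Uhlenbeck process, rational matrix function, supOU process, VARMA process.

\section{Introduction}

There are two standard ways of getting beyond the exponential autocovariance function of an
Ornstein-Uhlenbeck process. One raises the order of the differential equation, and the other
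adds up independent first-order processes. This paper compares the two in the multivariate case.

Let $L$ be a two-sided $\R^m$-valued L\'evy process with mean zero and covariance matrix
$\Sigma_L$, and for integers $p>q\ge0$ let
\[
 A(\lambda)=I_d\lambda^p+A_1\lambda^{p-1}+\ldots+A_p,\qquad
 B(\lambda)=B_0\lambda^q+\ldots+B_q,
\]
where $A_j\in\R^{d\times d}$ and $B_j\in\R^{d\times m}$. The zeros of $\det A(\lambda)$ are the
\emph{latent roots}, and $A(\lambda)$ is \emph{stable} if they have negative real parts. In that
case the stationary MCARMA$(p,q)$ process, which formally solves $A(D)Y=B(D)DL$, is
\begin{equation}\label{eq:Y}
 Y(t)=\int_{-\infty}^t\kappa(t-u)\,\dif L(u),\qquad t\in\R,
\end{equation}
where $\kappa$ has the Laplace transform $F(\lambda)=A(\lambda)^{-1}B(\lambda)$; see Marquardt
and Stelzer~\cite{MS} and Schlemm and Stelzer~\cite{SS}. For $q=0$ it is called an MCAR$(p)$
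process, and the MCAR$(1)$ processes are the Ornstein-Uhlenbeck processes. The autocovariance
function $\gamma(t)=\Cov(Y(t),Y(0))$ has the Fourier transform
\begin{equation}\label{eq:f}
 f(\omega)=\int_\R\e^{-i\omega t}\gamma(t)\,\dif t=F(i\omega)\Sigma_LF(i\omega)^\HH,
\end{equation}
where $\HH$ denotes the conjugate transpose. We call $f$ the \emph{spectrum} of $Y$.

Fasen-Hartmann and Scholz~\cite{FS} proved that if $F$ is irreducible and $A(\lambda)$ has a
complete set of regular right solvents $R_1,\ldots,R_p\in\CC^{d\times d}$, then
\begin{equation}\label{eq:FS}
 Y(t)=\sum_{k=1}^p\int_{-\infty}^t\e^{R_k(t-u)}\res[F,R_k]\,\dif L(u).
\end{equation}
This extends the one-dimensional result of Brockwell, Davis and Yang~\cite{BDY}. In contrast to
the decomposition into $pd$ terms in \cite[Proposition 5.1]{SS}, the number of summands does not
depend on the dimension. However, all summands in \eqref{eq:FS} are driven by the same noise,
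and they may be complex-valued. The superpositions of Ornstein-Uhlenbeck processes (supOU
processes) of Barndorff-Nielsen~\cite{BN} and Barndorff-Nielsen and Stelzer~\cite{BNS} consist
of real and \emph{independent} components. Sums of independent autoregressions are also the
classical explanation of ARMA dynamics in Granger and Morris~\cite{GM}, who discuss for low
orders which ARMA models arise in this way.

Our aim is to find out when the summands in \eqref{eq:FS} can be replaced by finitely many
independent ones without changing the autocovariance function. For $d=1$ this requires that
$\gamma$ is a positive combination of real exponentials on $[0,\infty)$, which is a severe
restriction. It turns out that the restriction disappears from dimension six on.

Put $r=p-q$. Assume that the latent roots are distinct and that $B_0\Sigma_LB_0^\TT$ and all
$f(\omega)$ are positive definite. Theorem~\ref{thm:main} states that if
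\begin{equation}\label{eq:threshold}
 d\ge2\qquad\text{and}\qquad dr\ge6,
\end{equation}
then $\gamma$ is exactly the autocovariance function of a finite sum of independent MCAR$(r)$
processes. These are obtained by splitting $B_0L$ into independent portions and giving each
portion its own autoregressive polynomial. The theorem also admits multiple roots, up to one
order below the obvious necessary bound. Theorem~\ref{thm:sharp} provides a counterexample for
every pair $(d,r)$ which violates \eqref{eq:threshold}. In particular, for Ornstein-Uhlenbeck
summands the critical dimension is six, and for $d=1$ no order is large enough.

We also recover a dimension-free count, as in \eqref{eq:FS}. Let $r=1$ and $d\ge6$, and let the
noise covariances of the summands be arbitrary. By Theorem~\ref{thm:count}, $114p+N_0(K)$
independent Ornstein-Uhlenbeck processes suffice, where $K$ measures the conditioning of the
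model. Neither the linear growth in $p$ nor the dependence on $K$ can be avoided. For Gaussian
processes all our decompositions hold in law. For jump noise this is in general impossible
(Proposition~\ref{prop:jumps}).

Earlier decompositions of spectra are of two kinds. Partial fraction expansions, which underlie
\cite{BDY,FS,SS} and the recent ARMA decomposition of Soto-V\'asquez et al.~\cite{SV}, are finite
and exact, but their terms need not be spectra. The aggregation literature following
Granger~\cite{G}, e.g., Dacunha-Castelle and Ferm\'{\i}n~\cite{DF1,DF2}, works with non-negative
terms, but with infinite mixtures and with long memory as the target. We are not aware of an
earlier result giving finite and exact decompositions into independent multivariate
autoregressions of a fixed order. The difficulty is that the summands need poles which $f$ does
not have, and these must cancel exactly. We show that they can, by a separation argument as in
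the theory of positive polynomials (see Helton and Putinar~\cite{HP}). The idea for its key step
comes from Hindmarsh~\cite{H}, who showed that positivity of the $3\times3$ Pick matrices already
forces analyticity. Three points and their complex conjugates account for the number six.

Section~\ref{sec:prel} develops a partial fraction expansion with positive terms for rational
matrix functions. Section~\ref{sec:results} contains the results on MCARMA processes and closes
with the discrete-time case.

\section{Preliminaries}\label{sec:prel}

Matrix norms are operator norms, and inequalities between Hermitian matrices refer to the
semidefinite order. A square matrix $\Lambda$ is stable if $\lambda I-\Lambda$ is, and
diagonalizability is meant over $\CC$. The order of a pole of a matrix function is the largest
order among its entries.

\begin{definition}\mbox{}
\begin{enumerate}[(a)]
\item A \emph{spectral function} is a function $f(\omega)=S(i\omega)$, $\omega\in\R$, where $S$
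is a rational $d\times d$ matrix function with real coefficients, without poles on $i\R$, and
with $S(-\lambda)^\TT=S(\lambda)$. The \emph{poles of $f$} are the poles of $S$ in the left
half-plane.
\item A \emph{state space spectrum of dimension $k$} is the Fourier transform of an
autocovariance function
\[
 \gamma(t)=C\e^{t\Lambda}\Sigma C^\TT,\qquad t\ge0,
\]
with $C\in\R^{d\times k}$, a stable $\Lambda\in\R^{k\times k}$ and a real $\Sigma\ge0$ such that
$\Lambda\Sigma+\Sigma\Lambda^\TT\le0$. It is \emph{diagonalizable} if $\Lambda$ is. It is an
\emph{Ornstein-Uhlenbeck spectrum} if $k=d$ and $C$ is invertible.
\end{enumerate}
\end{definition}

In the last case $\gamma$ belongs to an Ornstein-Uhlenbeck process with drift matrix
$C\Lambda C^{-1}$. A sum of state space spectra is a state space spectrum, and the dimensions add
up. The following fact is the positive real lemma, applied to a minimal realization.

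\begin{lemma}[Anderson \cite{A}]\label{lem:PR}
Let $\gamma(t)=C\e^{t\Lambda}H$, $t\ge0$, be an autocovariance function, where $C,\Lambda,H$ are
real and $\Lambda\in\R^{k\times k}$ is stable and diagonalizable. Then its Fourier transform is a
diagonalizable state space spectrum of dimension at most $k$.
\end{lemma}

It is convenient to move from the real line to the circle.

\begin{definition}\mbox{}
\begin{enumerate}[(a)]
\item $\mathcal T_d$ is the real vector space of the functions
\[
 G(\theta)=G_0(\cos\theta)+i\sin\theta\;G_1(\cos\theta),\qquad\theta\in\R,
\]
where $G_0,G_1$ are real rational $d\times d$ matrix functions without poles in $[-1,1]$, $G_0$
is symmetric and bounded at infinity, and $G_1$ is skew-symmetric and vanishes at infinity. The
\emph{poles of $G$} are those of $(G_0,G_1)$. We write $\|G\|_\infty=\max_\theta\|G(\theta)\|$.
\item A \emph{fraction with denominator $\Delta$} is an element of $\mathcal T_d$ of the form
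$U(\theta)/\Delta(\cos\theta)$, where $\Delta$ is a real polynomial which is positive on $[-1,1]$
and $U$ is a trigonometric matrix polynomial of degree at most $\min(2,\deg\Delta)$. The fraction
is \emph{positive} if $U(\theta)\ge0$ for all $\theta$.
\end{enumerate}
\end{definition}

By the real partial fraction expansions of $G_0$ and $G_1$, every $G\in\mathcal T_d$ is a sum of
fractions with denominators $\psi^j$, $j\ge0$, where $\psi$ is irreducible over $\R$ and $\psi^j$
divides the least common denominator of $(G_0,G_1)$.

\begin{lemma}\label{lem:transfer}
Let $\rho\in\N$.
\begin{enumerate}[(a)]
\item The map $G\mapsto(1+\omega^2)^{-\rho}G(2\arctan\omega)$ is a bijection from $\mathcal T_d$
onto the spectral functions which are $O(\omega^{-2\rho})$ and have a pole of order at most $\rho$
at $-1$. Their other poles $\lambda$ correspond to the poles $(1+\lambda^2)/(1-\lambda^2)$ of $G$.
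Orders are preserved, and real poles correspond to real poles.
\item The image of a positive fraction with denominator $\Delta$ is a finite sum of functions
$v(i\omega)v(i\omega)^\HH$ with $v=b/a=O(\lambda^{-\rho})$. Here $b$ is a real polynomial vector,
\[
 a(\lambda)=a_\Delta(\lambda)(\lambda+1)^j,\qquad 0\le j\le\rho,\qquad
 \deg a\le\max(\deg\Delta,\rho+2),
\]
and $a_\Delta$ is the monic stable polynomial whose zeros correspond to those of $\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $\lambda=i\omega$ and $\theta=2\arctan\omega$ we have
$z:=\e^{-i\theta}=(1-\lambda)/(1+\lambda)$ and $\cos\theta=(1+\lambda^2)/(1-\lambda^2)$. After
multiplication by $(1-\lambda^2)^\rho$, the spectral functions in question become precisely the
real rational functions of $z$ which are transposed under $z\mapsto1/z$ and are finite on the unit
circle, at $0$ and at $\infty$. Splitting them into symmetric and skew-symmetric parts gives the
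elements of $\mathcal T_d$.

(b) Put $k=\deg\Delta$ and $l=\min(2,k)$. By the matrix Fej\'er-Riesz theorem~\cite{R},
$U(\theta)=V(z)V(z)^\HH$ with a matrix polynomial $V$ of degree at most $l$. Write $V=V_1+iV_2$,
where $V_1,V_2$ have real coefficients. Averaging with $U(\theta)=\overline{U(-\theta)}$ gives
$U=V_1V_1^\HH+V_2V_2^\HH$. Each column of $V_1,V_2$ equals $b_0(\lambda)/(1+\lambda)^l$ with
$\deg b_0\le l$. Moreover, $\Delta(\cos\theta)=c^2|a_\Delta(i\omega)|^2/(1+\omega^2)^k$ for some
$c>0$. Hence we can take $v=b_0(\lambda)(1+\lambda)^{k-l-\rho}/(c\,a_\Delta(\lambda))$.
\end{proof}

\begin{lemma}\label{lem:dom}
Let $G$ be a fraction with denominator $\Delta$, where $\deg\Delta\le n$ and the zeros of $\Delta$
have distance at least $\delta>0$ from $[-1,1]$. There is a constant $c=c(n,\delta)$ such that both
functions $c\|G\|_\infty I_d\pm G$ are finite sums of positive fractions whose denominators divide
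$\Delta$.
\end{lemma}

\begin{proof}
We use induction on $\deg\Delta$; the case of degree zero is clear. Write $\Delta=\psi\Delta_1$ with
$\psi$ irreducible and both factors positive on $[-1,1]$. With
$\beta=\|G\|_\infty\max_{[-1,1]}\Delta_1$, the functions
\[
 \frac{\beta I_d}{\Delta_1}\pm G=\frac{\beta\psi I_d\pm U}{\Delta}
\]
are positive fractions. The fraction $\beta I_d/\Delta_1$ has norm at most
$(1+2/\delta)^n\|G\|_\infty$, and the induction hypothesis applies to it.
\end{proof}

For distinct points $\zeta_1,\ldots,\zeta_k\in\CC$ and an arbitrary function $\varphi$ we denote the
divided difference by
$[\zeta_1,\ldots,\zeta_k]\varphi=\sum_j\varphi(\zeta_j)/\prod_{l\ne j}(\zeta_j-\zeta_l)$. It obeys
the Leibniz rule
\begin{equation}\label{eq:leibniz}
 [\zeta_1,\ldots,\zeta_k](\beta\varphi)
 =\sum_{l=1}^k[\zeta_1,\ldots,\zeta_l]\beta\cdot[\zeta_l,\ldots,\zeta_k]\varphi .
\end{equation}
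The Poisson kernel is $\mathcal P_t(\theta)=(1-t^2)/(1-2t\cos\theta+t^2)$, $0<t<1$. The next theorem
plays the role which the block partial fraction expansion has in~\cite{FS}.

\begin{theorem}\label{thm:pf}
Let $n\ge6$ and let $G_*\in\mathcal T_d$ be positive definite for all $\theta$. Suppose that its real
poles have order at most $n-1$ and its non-real poles have order at most $n/2-1$. Then $G_*$ is a
finite sum of positive fractions with denominators of degree at most $n$. If all poles of $G_*$ are
simple, the denominators can be chosen with simple zeros.
\end{theorem}

\begin{proof}
Call a real polynomial without zeros in $[-1,1]$ \emph{admissible} if each zero of multiplicity
$j\ge2$ is a pole of $G_*$ of order at least $j$. Let $\mathcal V\subset\mathcal T_d$ be the space of
functions with an admissible least common denominator. Let $\mathcal C\subset\mathcal V$ be the cone
of finite sums of positive fractions with admissible denominators of degree at most $n$. Assume that
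$G_*\notin\mathcal C$.

By partial fractions and Lemma~\ref{lem:dom}, every $G\in\mathcal V$ satisfies
$cI_d\pm G\in\mathcal C$ for some $c>0$. Thus $I_d$ is an algebraic interior point of $\mathcal C$,
and the Hahn-Banach theorem gives a linear functional $\ell$ on $\mathcal V$ with
\[
 \ell\ge0\text{ on }\mathcal C,\qquad\ell(I_d)=1,\qquad\ell(G_*)\le0 .
\]
A priori $\ell$ is not continuous in any sense. However, Lemma~\ref{lem:dom} yields
\begin{equation}\label{eq:bound}
 |\ell(G)|\le c(n,\delta)\|G\|_\infty
\end{equation}
for each fraction $G$ whose denominator is admissible, has degree at most $n$, and has its zeros at
distance at least $\delta$ from $[-1,1]$. We show that this forces $\ell$ to be a contour integral.

Fix $T$, either a constant real symmetric matrix or $i\sin\theta$ times a constant real
skew-symmetric matrix. For real rational $s$ with $s(\cos\theta)T\in\mathcal V$ put
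$\ell_T(s)=\ell(s(\cos\theta)T)$, and extend $\ell_T$ complex-linearly. Define
\[
 \varphi(\zeta)=\ell_T\Big(\frac1{x-\zeta}\Big),\qquad\zeta\in\Omega:=\CC\setminus[-1,1],
\]
so that $\varphi(\bar\zeta)=\overline{\varphi(\zeta)}$. Let $2\le k\le6$, let
$\{\zeta_1,\ldots,\zeta_k\}\subset\Omega$ be a set of $k$ points which is closed under conjugation,
and let $b$ be a complex polynomial of degree at most one. By partial fractions and
\eqref{eq:bound},
\begin{equation}\label{eq:dd}
 [\zeta_1,\ldots,\zeta_k](b\varphi)=\ell_T\Big(\frac{b(x)}{\prod_j(x-\zeta_j)}\Big)=O(1),
\end{equation}
uniformly for points in a compact subset of $\Omega$ and bounded coefficients of $b$.

\emph{Step 1: $\varphi$ is holomorphic on $\Omega$.}
Let $\mathcal U$ be a closed disc in the open upper half-plane. We claim that
$[\zeta_1,\ldots,\zeta_j]\varphi$ is bounded for distinct points of $\mathcal U$ and $j=1,2,3$.
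Suppose this is known for fewer than $j$ points; by symmetry it then holds on the conjugate disc as
well. Apply \eqref{eq:dd} to $\zeta_1,\ldots,\zeta_j,\bar\zeta_1,\ldots,\bar\zeta_j$ and
$b(x)=x-\bar\zeta_1$. This gives
\[
 [\zeta_1,\ldots,\zeta_j](\beta_1\varphi)+[\bar\zeta_1,\ldots,\bar\zeta_j](\beta_2\varphi)=O(1),
 \qquad \beta_1=\frac{b}{\prod_l(x-\bar\zeta_l)},\quad\beta_2=\frac{b}{\prod_l(x-\zeta_l)} .
\]
The function $\beta_1$ is holomorphic and uniformly bounded near $\mathcal U$, so its divided
differences on $\mathcal U$ are bounded. The same holds for $\beta_2$ on the conjugate disc, and
$\beta_2(\bar\zeta_1)=0$. Hence \eqref{eq:leibniz} leaves
$\beta_1(\zeta_1)[\zeta_1,\ldots,\zeta_j]\varphi=O(1)$. Since $|\beta_1(\zeta_1)|$ is bounded away
from zero, the claim follows. For $j=3$ it says that
\[
 \big|[\zeta_1,\zeta_2]\varphi-[\zeta_1,\zeta_3]\varphi\big|\le c\,|\zeta_2-\zeta_3| .
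\]
Therefore the difference quotients at $\zeta_1$ converge, and $\varphi$ is holomorphic off the real
axis.

Now let $\xi\in\Omega$ be real and let $\zeta\ne\xi$ be close to $\xi$. Then $[\xi,\zeta]\varphi=O(1)$.
For real $\zeta$ this is \eqref{eq:dd} with $b=1$. For non-real $\zeta$ it is \eqref{eq:dd} for the
points $\xi,\zeta,\bar\zeta$ and $b=x-\bar\zeta$. Thus $\varphi$ is continuous on $\Omega$, and it is
holomorphic there by Morera's theorem.

\emph{Step 2: multiple poles.}
For $s$ which vanishes at infinity and has an admissible denominator, put
$\ell_0(s)=\ell_T(s)-\sum_{\zeta\in\Omega}\res_\zeta(s\varphi)$. By definition $\ell_0$ vanishes on
functions with simple poles. Let $\zeta$ be a pole of $G_*$ of order at least $j\ge2$, and let $\psi$
be its real minimal polynomial. Assume that $\ell_0$ vanishes on $(x-\zeta)^{-l}$, and hence on
$(x-\bar\zeta)^{-l}$, for $1\le l<j$. Take $b=1$ if $\zeta$ is real and $b=x-\bar\zeta$ otherwise,
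and put
\[
 s_\varepsilon(x)=\frac{b(x)}{\psi(x)^j\,\psi(x-\varepsilon)}
\]
for small $\varepsilon>0$. The denominator is admissible, and its degree is at most $n$ by the
assumption on the orders. So $\ell_T(s_\varepsilon)$ stays bounded as $\varepsilon\to0$. So does the
sum of the residues of $s_\varepsilon\varphi$, which is an integral over a fixed contour. On the other
hand,
\[
 \ell_0(s_\varepsilon)=\frac{b(\zeta)}{\psi'(\zeta)^j\,\psi(\zeta-\varepsilon)}\;
 \ell_0\big((x-\zeta)^{-j}\big),
\]
and the first factor is unbounded. Hence $\ell_0((x-\zeta)^{-j})=0$, and by induction $\ell_0=0$.

\emph{Step 3: the point at infinity.}
On $[-1,1]$ the functions $1/(x-\zeta)$ and $1+\zeta/(x-\zeta)$ are $O(1/|\zeta|)$. Applying
\eqref{eq:bound} to their real and imaginary parts gives $\varphi(\zeta)=O(1/|\zeta|)$ and, if $T$ is
constant, $\zeta\varphi(\zeta)\to-\ell(T)$. Recall that $s(\infty)=0$ if $T$ is not constant.
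Together with Step 2, the residue theorem now yields
\begin{equation}\label{eq:contour}
 \ell_T(s)=-\frac1{2\pi i}\oint_\Gamma s(\zeta)\varphi(\zeta)\,\dif\zeta
\end{equation}
whenever $s(\cos\theta)T\in\mathcal V$ and $\Gamma$ is a positively oriented ellipse with foci $\pm1$
which has the poles of $s$ in its exterior.

\emph{Step 4: the contradiction.}
Choose $\eta>0$ such that $G=G_*-\eta I_d$ is positive definite. The Fourier coefficients $\hat G_k$
of $G$ decay geometrically. Hence, for $t<1$ close to $1$, the function
$G^{(t)}(\alpha)=\sum_kt^{-|k|}\hat G_k\e^{ik\alpha}$ is continuous and positive definite, and
\[
 G(\theta)=\frac1{2\pi}\int_{-\pi}^{\pi}\mathcal P_t(\theta-\alpha)\,G^{(t)}(\alpha)\,\dif\alpha .
\]
Consider the Riemann sums with the nodes $\pm\pi(2j-1)/(2k)$, $j=1,\ldots,k$. The two terms at
$\pm\alpha$ add up to a positive fraction, whose denominator is quadratic with the non-real zeros
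$\cos(\alpha\pm i\log t)$. So the Riemann sums belong to $\mathcal C$. They are holomorphic and
converge uniformly to $G$ on the strip $|\operatorname{Im}\theta|\le\frac12\log(1/t)$. The cosine
maps the boundary of this strip onto an ellipse $\Gamma$, and $\sin\theta\neq0$ on that boundary. Let
$T$ run through bases of the two types. Then \eqref{eq:contour} shows that the values of $\ell$ at the
Riemann sums converge to $\ell(G)$. Thus $\ell(G)\ge0$ and $\ell(G_*)\ge\eta>0$, a contradiction.
\end{proof}

\section{Results}\label{sec:results}

Throughout this section $Y$ is the MCARMA$(p,q)$ process \eqref{eq:Y}, $f$ is its spectrum and
$r=p-q$. All MCAR processes are real, stationary and square integrable, with stable autoregressive
polynomial.

\begin{assumption}\label{ass}
The polynomial $A(\lambda)$ is stable, and $L$ has mean zero and finite second moments. The matrices
$Q:=B_0\Sigma_LB_0^\TT=\lim_{|\omega|\to\infty}\omega^{2r}f(\omega)$ and $f(\omega)$, $\omega\in\R$,
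are positive definite.
\end{assumption}

The positivity is necessary if $f$ is to be a finite sum of spectra of MCAR$(r)$ processes with
non-singular noise covariances.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $d\ge2$ and $dr\ge6$. Suppose that the real poles of $f$ have
order at most $dr-1$ and the non-real poles have order at most $dr/2-1$, as is the case if the latent
roots are distinct. Then there are $N\in\N$, weights $w_1,\ldots,w_N>0$ with sum one, and real monic
stable $d\times d$ matrix polynomials $P_1,\ldots,P_N$ of degree $r$ such that
\begin{equation}\label{eq:main}
 f(\omega)=\sum_{k=1}^Nw_k\,P_k(i\omega)^{-1}\,Q\,P_k(i\omega)^{-\HH},\qquad\omega\in\R .
\end{equation}
Let $L_1,\ldots,L_N$ be independent L\'evy processes with $L_k$ distributed as $L(w_k\,\cdot)$, and let
$Y_k$ be the MCAR$(r)$ process with $P_k(D)Y_k=B_0DL_k$. Then $Y_1+\ldots+Y_N$ has the same
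autocovariance function as $Y$. If $L$ is a Brownian motion, it has the same law.
\end{theorem}

Note that $L_1+\ldots+L_N$ is distributed as $L$. For a real monic stable matrix polynomial $P$ of
degree $r$ we write
\[
 g_P(\omega)=P(i\omega)^{-1}P(i\omega)^{-\HH}.
\]
These spectra have no moving average part. The next lemma shows that for $d\ge2$ such a part appears
in the limit when the coefficients of $P$ become large while its latent roots stay fixed.

\begin{lemma}\label{lem:closure}
Let $d\ge2$ and $n=dr$. Let $a$ be a real monic stable polynomial of degree $n$, let
$b=(b_1,\ldots,b_d)^\TT$ be a real polynomial vector of degree at most $n-r-1$, and put $v=b/a$. Then
$v(i\omega)v(i\omega)^\HH$ lies in the closure of $\{c\,g_P:\ c>0,\ \det P=a\}$. The closure is taken
in the finite-dimensional space of bounded spectral functions $h$ for which $|a(i\omega)|^2h(\omega)$
is a polynomial.
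\end{lemma}

\begin{proof}
Let $\Lambda$ be the companion matrix of $a$ and $e_n$ the last unit vector, so that
$(\lambda I-\Lambda)^{-1}e_n=(1,\lambda,\ldots,\lambda^{n-1})^\TT/a(\lambda)$. Identify a polynomial
vector $b$ of degree at most $n-r$ with its coefficient matrix $C\in\R^{d\times n}$. Then
$b/a=C(\lambda I-\Lambda)^{-1}e_n$. The rows of
\[
 \mathcal O(C)=\begin{pmatrix}C\\ C\Lambda\\ \vdots\\ C\Lambda^{r-1}\end{pmatrix}\in\R^{n\times n}
\]
are the coefficient vectors of the polynomials $\lambda^lb_j$, $0\le l<r$, $1\le j\le d$.

For $b_j=\lambda^{r(j-1)}$ the matrix $\mathcal O(C)$ is invertible. Hence it is invertible on a dense
set of vectors of degree at most $n-r$. For such a vector,
$\mathcal O(C)\Lambda\mathcal O(C)^{-1}$ is the block companion matrix of a monic matrix polynomial $P$
of degree $r$, and $C\mathcal O(C)^{-1}=(I_d,0,\ldots,0)$. Consequently
\begin{equation}\label{eq:Pinv}
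 \det P=a,\qquad P(\lambda)^{-1}=C(\lambda I-\Lambda)^{-1}W,\qquad
 W=\mathcal O(C)^{-1}(0,\ldots,0,I_d)^\TT .
\end{equation}

If $\deg b\le n-r-1$, then $\mathcal O(C)e_n=0$. Since $d\ge2$, the choice $b_j=\lambda^{r(j-1)}$ for
$j<d$ and $b_d=\lambda^{n-r-1}$ gives rank $n-1$. So the rank is $n-1$ on a dense set of such vectors,
and it suffices to prove the lemma when $\ker\mathcal O(C)=\R e_n$. Choose $C_k\to C$, belonging to
vectors of degree at most $n-r$, with $\mathcal O(C_k)$ invertible, and let $P_k,W_k$ be as in
\eqref{eq:Pinv}. Only the last block $y_k\in\R^d$ of $\mathcal O(C_k)e_n$ can be non-zero, so
$e_n=W_ky_k$. As $y_k\to0$, we get $\|W_k\|\to\infty$. Along a subsequence $W_k/\|W_k\|$ converges to a
matrix of norm one which is annihilated by $\mathcal O(C)$. This limit is $e_ny^\TT$ with $\|y\|=1$.
Hence $P_k^{-1}/\|W_k\|\to vy^\TT$ and $g_{P_k}/\|W_k\|^2\to vv^\HH$.
\end{proof}

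\begin{proof}[Proof of Theorem~\ref{thm:main}]
We only use that $f$ is a positive definite spectral function with $\omega^{2r}f(\omega)\to Q>0$ and
with the stated bounds on the poles. After replacing $f$ by $Q^{-1/2}fQ^{-1/2}$ we may assume $Q=I_d$.
Put $n=dr$ and $\rho=r+1$. Since $n-r\ge n/2\ge3$, we have $\rho+2\le n$. Let $\mathcal K$ be the
convex cone generated by all $g_P$. It suffices to prove $f\in\mathcal K$. Indeed, letting
$\omega\to\infty$ in \eqref{eq:main} shows that the weights have sum one, and the remaining assertions
follow from \eqref{eq:f}.

\emph{Step 1: the two leading terms at infinity.}
There is a real skew-symmetric $J$ with
$f(\omega)=\omega^{-2r}(I_d+iJ/\omega+O(\omega^{-2}))$. Thus, for some $c>0$ and all $\omega$,
\[
 f(\omega)^{-1}\le\omega^{2r}I_d-i\omega^{2r-1}J+c(1+\omega^2)^{r-1}I_d .
\]
For $M\ge1$ take $P(\lambda)=(\lambda+M)^{r-1}((\lambda+M)I_d+J/2)$, which is stable, and put
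$t=\omega^2+M^2$. Then $g_P^{-1}=t^{r-1}(tI_d-i\omega J-J^2/4)$, so that
$g_P^{-1}-f^{-1}=O(\omega^{2r-2})$. We have $-J^2\ge0$, $t^r-\omega^{2r}\ge M^2t^{r-1}$ and
$|\omega|(t^{r-1}-\omega^{2r-2})\le rMt^{r-1}$. Therefore, if $M$ is large,
\[
 g_P^{-1}-f^{-1}\ge\big(M^2-rM\|J\|-c\big)t^{r-1}I_d\ge t^{r-1}I_d .
\]
It follows that $f-g_P=f(g_P^{-1}-f^{-1})g_P$ is positive definite and that $\omega^{2\rho}(f-g_P)$ has
a positive definite limit at infinity. We also take $M$ larger than the moduli of the poles of $f$.
The change of scale $f(\omega)\mapsto M^{2r}f(M\omega)$ preserves $\mathcal K$. So we may assume from
now on that $M=1$ and that the poles of $f$ lie in the open unit disc.

\emph{Step 2: decomposition of the remainder.}
For a real matrix $E$ which is skew-symmetric or satisfies $E^2=0$, let $g[E]$ denote $g_P$ for
$P(\lambda)=(\lambda+1)^{r-1}((\lambda+1)I_d+E)$. Then
\begin{equation}\label{eq:gE}
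 g[E](\omega)=\omega^{-2r}\big(I_d+i(E-E^\TT)/\omega+O(\omega^{-2})\big).
\end{equation}
The pole of $g[E]$ at $-1$ has order at most $\rho$. Its other poles are simple and have real part
$-1$. Let $\mathcal E$ consist of the zero matrix and all off-diagonal matrix units, let
$\mu=|\mathcal E|$, and define
\[
 u=\sum_{E\in\mathcal E}g[E]+\frac{I_d}{(1+\omega^2)^\rho},\qquad
 g_\varepsilon=(1-\varepsilon\mu)\,g\Big[\frac{J}{2(1-\varepsilon\mu)}\Big],\qquad
 f_\varepsilon=f-\varepsilon u-g_\varepsilon .
\]
The function $\omega^{2r}f_\varepsilon(\omega)$ is analytic in $(\varepsilon,1/\omega)$ near the origin,
and by \eqref{eq:gE} it vanishes to second order in $1/\omega$. Hence
$(1+\omega^2)^\rho f_\varepsilon(\omega)$ is jointly continuous in small $\varepsilon$ and
$\omega\in\R\cup\{\infty\}$. By Step 1 it is positive definite for $\varepsilon=0$. Fix
$\varepsilon\in(0,1/\mu)$ for which this is still true. Theorem~\ref{thm:pf} and
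Lemma~\ref{lem:transfer} give a finite sum
\begin{equation}\label{eq:rem}
 f_\varepsilon=\sum_jv_jv_j^\HH,\qquad v_j=O(\lambda^{-r-1}),
\end{equation}
where $v_j$ has a stable denominator $a_j$ of degree at most $n$ which vanishes at $-1$ to order at most
$\rho$.

\emph{Step 3: removal of the closure.}
Let $a_*$ be a real stable polynomial of least degree which is divisible by $(\lambda+1)^\rho$, by all
$a_j$ and by $\prod_{l=2}^{n+1}(\lambda+l)$, and for which $|a_*(i\omega)|^2f$ and
$|a_*(i\omega)|^2g_\varepsilon$ are polynomials. It vanishes at $-1$ to order exactly $\rho$, and every
power of a real irreducible polynomial which divides it has degree at most $n$. Let $\mathcal W$ be the
finite-dimensional real space of spectral functions $h$ such that $|a_*(i\omega)|^2h$ is a polynomial and
$\omega^{2r}h(\omega)$ tends to a multiple of $I_d$. Let $\overline{\mathcal K}$ be the closure of
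$\mathcal K\cap\mathcal W$ in $\mathcal W$.

Since $a_*$ has $n$ distinct real zeros, each real divisor of degree at most $n$ divides a real divisor
of degree exactly $n$. Lemma~\ref{lem:closure} therefore gives
\begin{equation}\label{eq:inK}
 vv^\HH\in\overline{\mathcal K}\qquad\text{if }v=b/a=O(\lambda^{-r-1}),\quad a\mid a_*,\quad\deg a\le n .
\end{equation}
By \eqref{eq:rem}, $f-\varepsilon u=g_\varepsilon+f_\varepsilon\in\overline{\mathcal K}$.

We claim that $u$ is an interior point of $\overline{\mathcal K}$. Let $h\in\mathcal W$. By
\eqref{eq:gE} there are real $\alpha_E$ such that
$h_1=h-\sum_{E\in\mathcal E}\alpha_Eg[E]$ is $O(\omega^{-2\rho})$. Expand
$(1+\omega^2)^\rho h_1\in\mathcal T_d$ into partial fractions. Their denominators have degree at most
$n$. Lemma~\ref{lem:dom}, Lemma~\ref{lem:transfer}(b) and \eqref{eq:inK} show that
$c(1+\omega^2)^{-\rho}I_d+h_1\in\overline{\mathcal K}$ for all large $c$. Hence
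$cu+h\in\overline{\mathcal K}$ for all large $c$, which proves the claim.

Thus $f=\varepsilon u+(f-\varepsilon u)$ is an interior point of $\overline{\mathcal K}$. A convex set in
a finite-dimensional space has the same interior as its closure, so $f\in\mathcal K$.
\end{proof}

For $r=1$ we obtain a counterpart of the representation of the autocovariance function in \cite{FS}, in
which every single term is an autocovariance function.

\begin{corollary}\label{cor:OU}
Let $Y$ be an MCARMA$(p,p-1)$ process of dimension $d\ge6$ which satisfies Assumption~\ref{ass} and has
distinct latent roots. Then there are stable $R_1,\ldots,R_N\in\R^{d\times d}$ and positive weights $w_k$
with sum one such that
\[
 \gamma(t)=\sum_{k=1}^Nw_k\,\e^{tR_k}\int_0^\infty\e^{sR_k}Q\,\e^{sR_k^\TT}\,\dif s,\qquad t\ge0 .
\]
This is the autocovariance function of the multivariate supOU process of \cite{BNS} with underlying
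L\'evy process $B_0L$ and mixing measure $\sum_kw_k\delta_{R_k}$.
\end{corollary}

\begin{example}
The effect of the dimension can be seen by hand. The one-dimensional CARMA$(2,1)$ process with
$A(\lambda)=(\lambda+1)(\lambda+2)$, $B(\lambda)=\lambda+3$ and $\Sigma_L=1$ has
$\gamma(t)=\frac43\e^{-|t|}-\frac5{12}\e^{-2|t|}$. No sum of independent one-dimensional
Ornstein-Uhlenbeck processes has this autocovariance function. Now take two independent copies. For the
four matrices
\[
 R_{1,2}=\begin{pmatrix}-1&\pm\sqrt{13}\\0&-2\end{pmatrix},\qquad
 R_{3,4}=\begin{pmatrix}-2&0\\\pm\sqrt{13}&-1\end{pmatrix}
\]
one computes
\[
 \frac14\sum_{k=1}^4(i\omega I_2-R_k)^{-1}(i\omega I_2-R_k)^{-\HH}
 =\frac{\omega^2+9}{(\omega^2+1)(\omega^2+4)}\,I_2,
\]
which is the spectrum of the pair.
\end{example}

Next we show that both conditions in \eqref{eq:threshold} are needed, even if the summands may have
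arbitrary noise covariances.

\begin{theorem}\label{thm:sharp}
Let $d,r\in\N$ with $d=1$ or $dr\le5$. Then there is a $d$-dimensional MCARMA$(p,p-r)$ process which
satisfies Assumption~\ref{ass} and has distinct latent roots, but whose spectrum is not a finite sum of
spectra of MCAR processes of order at most $r$.
\end{theorem}

\begin{proof}
We use the variable $y=\omega^2$.

Let $d=1$. Take $A(\lambda)=\prod_{j=2}^{r+2}(\lambda+j)$, $B(\lambda)=\lambda+1$ and $\Sigma_L=1$. The
spectrum is $s(y)=(y+1)/\prod_j(y+j^2)$. Suppose that $s=\sum_k1/\Delta_k$ with finitely many real
polynomials which are positive on $[0,\infty)$. If none of them vanishes in $[-1,0)$, then $s(-1)>0$,
which is false. Otherwise let $y_0\in[-1,0)$ be the largest of their real zeros. All terms are positive
on $(y_0,\infty)$, and one of them tends to infinity as $y\downarrow y_0$. So $s$ has a pole at $y_0$,
which is false as well.

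Let $dr\le5$ and $0<\varepsilon<1/4$. For a rational function $s$ put
\[
 \ell_\varepsilon(s)=\sum_{\zeta\in\CC}\tau(\zeta)\res_\zeta s,\qquad
 \tau(\zeta)=\max(0,\varepsilon-|\zeta-i|).
\]
We claim that there is an absolute constant $c$ with
\begin{equation}\label{eq:tent}
 |\ell_\varepsilon(s)|\le c\int_0^1s(y)\,\dif y
\end{equation}
whenever $s$ is a quotient of real polynomials of degree at most five, $s\ge0$ on $[0,1]$, and the
denominator has no zero there. We may assume that the integral equals one. Write
$s=b/\prod_j\frac{y-\zeta_j}{1+|\zeta_j|}$. The denominator has modulus at most one on $[0,1]$, so
$\int_0^1|b|\le1$ and the coefficients of $b$ are bounded by an absolute constant. At most two of the
$\zeta_j$ lie in the open upper half-plane. Let $\mathcal U$ be the disc $|\zeta-i|\le1/2$.
\begin{itemize}
\item If $\mathcal U$ contains at most one $\zeta_j$, then either $\ell_\varepsilon(s)=0$, or that point
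lies within $1/4$ of $i$. In the second case it has distance at least $1/4$ from the other $\zeta_j$, so
the residue there is bounded.
\item If $\zeta_1,\zeta_2\in\mathcal U$, the other $\zeta_j$ lie in the closed lower half-plane. Hence
$\beta=(y-\zeta_1)(y-\zeta_2)s$ and $\beta'$ are bounded on $\mathcal U$. Now $\ell_\varepsilon(s)$
equals $[\zeta_1,\zeta_2](\tau\beta)$ if $\zeta_1\ne\zeta_2$, and $\tau(\zeta_1)\beta'(\zeta_1)$
otherwise. Both are bounded, because $\tau\le1$ and $\tau$ has Lipschitz constant one.
\end{itemize}
This proves \eqref{eq:tent}. By linearity it extends to finite sums of such functions.

The $(1,1)$ entry of the spectrum of an MCAR process with polynomial $P$ of degree at most $r$ is such a
function, with denominator $|\det P(i\omega)|^2$. Now let $Y$ have independent CARMA$(6,6-r)$ components
with moving average polynomial $(\lambda+1)^{6-r}$, unit noise variance and altogether distinct latent
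roots. Let the first one have the autoregressive polynomial
$\prod_{j=0}^2(\lambda^2+\sqrt{2c_j}\,\lambda+c_j)$, where $c_j=1+j\varepsilon$. Its spectrum is
\[
 s_\varepsilon(y)=\frac{(1+y)^{6-r}}{\prod_{j=0}^2(y^2+c_j^2)} .
\]
The only pole at which $\tau\neq0$ is $i$, and the residue there has exact order $\varepsilon^{-2}$. Thus
$|\ell_\varepsilon(s_\varepsilon)|$ has exact order $\varepsilon^{-1}$, whereas $\int_0^1s_\varepsilon$
stays bounded. For small $\varepsilon$ this violates \eqref{eq:tent}.
\end{proof}

\begin{remark}\mbox{}
\begin{enumerate}[(a)]
\item The bounds on the poles in Theorem~\ref{thm:main} are optimal up to one. Since $\det P_k$ is real
of degree $dr$, the right-hand side of \eqref{eq:main} has no real pole of order above $dr$ and no
non-real pole of order above $dr/2$.
\item For $r=1$ and $2\le d\le5$ the obstruction concerns only finiteness: under Assumption~\ref{ass},
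$f$ is a countable sum of Ornstein-Uhlenbeck spectra, with possibly singular noise covariances. Indeed,
put $G=(1+\omega^2)f$ and let $\eta>0$ be small. Riemann sums of Poisson integrals approximate
$G-\eta I_d$ uniformly within $\eta/2$ by finite sums of terms
$\mathcal P_t(\theta-\alpha)ww^\HH+\mathcal P_t(\theta+\alpha)\bar ww^\TT$ with $w\in\CC^d$. As $d\ge2$,
we may take $\operatorname{Re}w$ and $\operatorname{Im}w$ linearly independent. Divided by $1+\omega^2$,
such a term is the spectrum of a planar damped rotation with isotropic noise, embedded injectively in
$\R^d$. The remainder lies between $\eta I_d/2$ and $3\eta I_d/2$, and we iterate with $\eta\to0$.
\end{enumerate}
\end{remark}

We turn to the number of summands for $r=1$. If the latent roots are distinct, or more generally if $F$
has only simple poles, a minimal realization of $F$ has a diagonalizable state matrix. After a real
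change of basis,
\begin{equation}\label{eq:normal}
 \gamma(t)=C\e^{t\Lambda}H,\qquad t\ge0,
\end{equation}
with real $C,H$ and a real normal matrix $\Lambda$ of size at most $pd$. Under Assumption~\ref{ass} there
is then a $K\ge1$ such that
\begin{equation}\label{eq:K}
 \|C\|,\ \|H\|,\ \|\Lambda\|\le K,\qquad\Lambda+\Lambda^\TT\le-\tfrac2K I,\qquad
 (1+\omega^2)f(\omega)\ge\tfrac1KI_d\quad\text{for all }\omega .
\end{equation}
No lower bound on the distances between the latent roots is imposed.

\begin{theorem}\label{thm:count}
For every $K\ge1$ there is a number $N_0(K)$ with the following property. For all $p\ge1$ and $d\ge6$,
every $d$-dimensional MCARMA$(p,p-1)$ process satisfying \eqref{eq:normal} and \eqref{eq:K} has the
autocovariance function of a sum of at most
\[
 114\,p+N_0(K)
\]
independent $\R^d$-valued Ornstein-Uhlenbeck processes. Their noise covariances need not be proportional
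or non-singular.
\end{theorem}

We first show that an arbitrarily small addition turns a diagonalizable state space spectrum of
dimension $d$ into a bounded number of Ornstein-Uhlenbeck spectra.

\begin{lemma}\label{lem:19}
Let $d\ge6$, let $h$ be a diagonalizable $d\times d$ state space spectrum of dimension at most $d$, and
let $\eta>0$. Then $h+2\eta(1+\omega^2)^{-1}I_d$ is a sum of at most $19$ Ornstein-Uhlenbeck spectra.
\end{lemma}

\begin{proof}
We work with autocovariance functions for $t\ge0$. After adding states without noise, $h$ belongs to
$C\e^{t\Lambda}\Sigma C^\TT$ with $d\times d$ matrices. For small $\varepsilon>0$ the matrices
$C_\pm=C\pm\varepsilon I_d$ are invertible, and
\[
 C\e^{t\Lambda}\Sigma C^\TT+\eta\e^{-t}I_d
 =\frac12\sum_\pm C_\pm\e^{t\Lambda}\Sigma C_\pm^\TT
 +\varepsilon^2\big(\eta\varepsilon^{-2}\e^{-t}I_d-\e^{t\Lambda}\Sigma\big).
\]
So it suffices to write $c\,\e^{-t}I_d-\e^{t\Lambda}\Sigma$, for all large $c$, as a sum of at most $17$
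Ornstein-Uhlenbeck autocovariance functions.

Over $\R$, the matrix $\Lambda$ is similar to a direct sum of $\lceil d/2\rceil$ blocks of size at most
two. As $4\lfloor d/4\rfloor\ge\lceil d/2\rceil$, they can be merged into at most four blocks of size at
most $d/2$. Thus $-\e^{t\Lambda}\Sigma$ is a sum of at most four terms $U\e^{t\Lambda_0}V^\TT$ with
$U,V\in\R^{d\times k}$, $2k\le d$ and $\Lambda_0$ stable. Each of them is the average of
$(U\pm U')\e^{t\Lambda_0}(V\pm V')^\TT$ over the four choices of signs. Taking for $(U',V')$ a large
multiple of a matrix of rank $2k$, we arrive at no more than $16$ terms $U\e^{t\Lambda_0}V^\TT$ in which
$(U,V)$ has rank $2k$.

For such a term let $\Sigma_0$ solve $\Lambda_0\Sigma_0+\Sigma_0\Lambda_0^\TT=-I_k$. Complete
$(U,V-U\Sigma_0)$ by further columns to an invertible matrix $T$. With
$S=(I_k,0)\in\R^{k\times(d-k)}$ put
\[
 \tilde\Lambda=\begin{pmatrix}\Lambda_0&0\\0&-I_{d-k}\end{pmatrix},\qquad
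 \tilde\Sigma=\begin{pmatrix}\Sigma_0&S\\S^\TT&\mu I_{d-k}\end{pmatrix}.
\]
For large $\mu$ we have $\tilde\Sigma>0$ and
$\tilde\Lambda\tilde\Sigma+\tilde\Sigma\tilde\Lambda^\TT<0$. Hence
$T\e^{t\tilde\Lambda}\tilde\Sigma T^\TT$ is an Ornstein-Uhlenbeck autocovariance function. It equals
$U\e^{t\Lambda_0}V^\TT$ plus $\e^{-t}$ times a constant matrix. The sum over all terms is therefore
$-\e^{t\Lambda}\Sigma+\e^{-t}Z$, and $t=0$ shows that $Z$ is symmetric. For $c\ge\|Z\|$ we add the last
term $\e^{-t}(cI_d-Z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Call a diagonalizable state space spectrum of dimension at most six a \emph{block}. We decompose $f$, up
to a positive multiple of $(1+\omega^2)^{-1}I_d$, into a number of blocks which is linear in $d$. Then we
merge $\lfloor d/6\rfloor$ blocks at a time. The constants $c_0,c_1,c_2$ depend only on $K$.

\emph{Step 1: moving the poles to a fixed grid.}
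The eigenvalues of $\Lambda$ lie in
$\Omega_K=\{\lambda:|\lambda|\le K,\ \operatorname{Re}\lambda\le-1/K\}$. Let $c_0$ be the supremum of
$|1+i\omega|/|i\omega-\lambda|$ over $\omega\in\R$ and $\lambda\in\Omega_K$, and put
$\delta=1/(4K^3(c_0^2+1))$. Fix a finite set $\mathcal Z\subset\Omega_K$ which is closed under conjugation
and contains $-1$, such that every point of $\Omega_K$ is within $\delta/c_0$ of a point of $\mathcal Z$,
and every real point is within $\delta/c_0$ of a real one.

After an orthogonal change of basis, $\Lambda$ is the direct sum of at most $\lceil pd/2\rceil$ real
normal matrices $\Lambda_j$ of size at most two. Let $C_j$ and $H_j$ be the corresponding parts of $C$ and
$H$. Rounding the eigenvalues of $\Lambda_j$ to $\mathcal Z$, compatibly with conjugation, gives a real
normal $\Lambda_j'$ with $\|\Lambda_j-\Lambda_j'\|\le\delta/c_0$. Define
\[
 X_j=C_j(i\omega I-\Lambda_j')^{-1},\qquad
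 T_j=(1+i\omega)(\Lambda_j-\Lambda_j')(i\omega I-\Lambda_j)^{-1},\qquad
 W_j=\frac{H_j}{1+i\omega},
\]
\[
 f_j=X_jT_jW_j+(X_jT_jW_j)^\HH+\delta\,(X_jX_j^\HH+W_j^\HH W_j).
\]
Since $\|T_j\|\le\delta$, we have $0\le f_j\le2\delta(X_jX_j^\HH+W_j^\HH W_j)$, and thus
\begin{equation}\label{eq:sumfj}
 0\le(1+\omega^2)\sum_jf_j\le2\delta\,(c_0^2\,CC^\TT+H^\TT H)\le\frac1{2K}I_d .
\end{equation}
Let $\Sigma_j$ solve $\Lambda_j'\Sigma_j+\Sigma_j(\Lambda_j')^\TT=-I$. By the resolvent identity, $f_j$ is
the spectrum of
\[
 C_j\e^{t\Lambda_j}H_j+C_j\e^{t\Lambda_j'}(\delta\Sigma_jC_j^\TT-H_j)
 +\tfrac\delta2H_j^\TT\e^{-t}H_j,\qquad t\ge0 .
\]
So $f_j$ is a block by Lemma~\ref{lem:PR}, and $f-\sum_jf_j$ has only simple poles, all in $\mathcal Z$.

Since $CH=\gamma(0)$ is symmetric, we have $f=X+X^\HH+2CH/(1+\omega^2)$ with
$X=C(I+\Lambda)(i\omega I-\Lambda)^{-1}H/(1+i\omega)$. Hence $(1+\omega^2)f\le c_1I_d$. Together with
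\eqref{eq:K} and \eqref{eq:sumfj} this shows that
\[
 G:=(1+\omega^2)\Big(f-\sum_jf_j\Big)-\frac1{2K}I_d
\]
satisfies $0\le G\le c_1I_d$. As a function of $\theta=2\arctan\omega$ it belongs to $\mathcal T_d$. Its
least common denominator divides a polynomial $\Delta_{\mathcal Z}$ with simple zeros which depends only
on $K$.

\emph{Step 2: decomposition of the grid part.}
Let $h_1,\ldots,h_\mu$ be a basis of the real-valued functions
$U(\theta)/\Delta_{\mathcal Z}(\cos\theta)$, where $U$ is a scalar trigonometric polynomial of degree at
most $\deg\Delta_{\mathcal Z}$. Then $G=\sum_lh_lM_l$ with Hermitian matrices $M_l$. The coordinates in
this basis are fixed linear combinations of point evaluations. Therefore $\|M_l\|\le c_2$, whatever the
dimension. Put $\varepsilon=1/(8K\mu c_2)$. Riemann sums of Poisson integrals provide finitely many points
$\theta_k$ and positive multiples $\sigma_k$ of the functions $\mathcal P_t(\cdot-\theta_k)$ such that the
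errors $\chi_l=h_l-\sum_kh_l(\theta_k)\sigma_k$ satisfy $|\chi_l|\le\varepsilon$ for all $l$. Then
\[
 G+\frac1{4K}I_d=\sum_k\sigma_k\,G(\theta_k)
 +\frac12\sum_{l=1}^\mu\sum_\pm(2\varepsilon\pm\chi_l)(c_2I_d\pm M_l).
\]
Every term on the right has the form $s(\theta)M$ with a Hermitian $M\ge0$ and a strictly positive scalar
function $s$. The list of these functions $s$ depends only on $K$.

With $w=(1,i)^\TT$ write $M=\sum_{l=1}^dU_lww^\HH U_l^\TT$, where $U_l\in\R^{d\times2}$. Because
$\overline{G(-\theta)}=G(\theta)$, we may replace each term $s(\theta)M$ by
\[
 \tfrac12\big(s(\theta)M+s(-\theta)\overline M\big)=\sum_{l=1}^dU_lS(\theta)U_l^\TT,\qquad
 S(\theta)=\tfrac12\big(s(\theta)ww^\HH+s(-\theta)\bar ww^\TT\big).
\]
The function $S\in\mathcal T_2$ is positive definite and has simple poles. By Theorem~\ref{thm:pf} with
$n=6$ and Lemma~\ref{lem:transfer} with $\rho=1$, $S/(1+\omega^2)$ is a finite sum of $2\times2$ blocks.
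Only a fixed finite list of functions $S$ occurs. Hence there is a number $N_1=N_1(K)$ such that
$(G+I_d/(4K))/(1+\omega^2)$ is a sum of at most $dN_1$ blocks.

\emph{Step 3: merging.}
We have shown that $f-I_d/(4K(1+\omega^2))$ is a sum of at most $\lceil pd/2\rceil+dN_1$ blocks. Merge
them in groups of at most $\lfloor d/6\rfloor$. Since $\lfloor d/6\rfloor\ge d/11$, this gives at most
$6p+11N_1+3$ diagonalizable state space spectra of dimension at most $d$. Distribute the term
$I_d/(4K(1+\omega^2))$ evenly among them and apply Lemma~\ref{lem:19}. The assertion follows with
$N_0=19(11N_1+3)$.
\end{proof}

\begin{remark}\mbox{}
\begin{enumerate}[(a)]
\item The linear growth in $p$ is optimal. For distinct $\alpha_j\in[1,2]$, the function
$\gamma(t)=p^{-1}\sum_{j=1}^p\e^{-\alpha_jt}I_d$ satisfies \eqref{eq:K} with $K=2$. It has no realization
of dimension below $pd$, so at least $p$ summands are required.
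\item There is no bound in terms of $p$ and $d$ alone. Let $p=2d$ and construct $Y$ as in the proof of
Theorem~\ref{thm:sharp}, now with
$s_\varepsilon(y)=(1+y)^{2d-1}/\prod_{j=0}^{d-1}(y^2+(1+j\varepsilon)^2)$ as the spectrum of the first
component. Suppose that $N$ summands suffice along a sequence $\varepsilon\to0$. Write their $(1,1)$
entries as $b_k/\Delta_k$ with real polynomials of degree at most $d$ and $\max_{[0,1]}\Delta_k=1$. As
$0\le b_k\le s_\varepsilon$ on $[0,1]$, all polynomials converge along a subsequence. The limit of the sum
has a pole of order at most $d/2$ at $i$, whereas $s_0$ has one of order $d$.
\item By (b) and Carath\'eodory's theorem, the eigenvalues of the matrices $R_k$ in
Corollary~\ref{cor:OU} cannot always be chosen among the latent roots. Otherwise all summands would lie in
a space whose dimension is bounded in terms of $p$ and $d$. So, unlike in \eqref{eq:FS}, the $R_k$ cannot
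in general be solvents of $A(\lambda)$.
\item The proof of Theorem~\ref{thm:pf} is not constructive, and we obtain no explicit value for $N_0(K)$.
\end{enumerate}
\end{remark}

For non-Gaussian noise the results above concern second moments only. The following proposition shows that
this cannot be improved to equality in law.

\begin{proposition}\label{prop:jumps}
Suppose that the L\'evy measure $\nu$ of $L$ is not concentrated on a finite union of proper subspaces of
$\R^m$. If $Y$ has the law of a finite sum of independent L\'evy-driven Ornstein-Uhlenbeck processes with
drift matrices $R_1,\ldots,R_N$, then $Y$ itself is an Ornstein-Uhlenbeck process.
\end{proposition}

\begin{proof}
Fix $h>0$ and consider the L\'evy measure of $(Y(0),Y(h))$ on the set where the first component is
non-zero. There it is the image of $\dif s\otimes\nu(\dif x)$, $s>0$, under
$(s,x)\mapsto(\kappa(s)x,\kappa(s+h)x)$; see \cite[Proposition 2.3]{BNS}. The same formula for the
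summands shows that it is concentrated on the union of the graphs of $\e^{hR_1},\ldots,\e^{hR_N}$. By
analyticity in $s$, $\nu$-almost every $x$ therefore lies in one of the subspaces
\[
 \{x\in\R^m:\ \kappa(s+h)x=\e^{hR_k}\kappa(s)x\text{ for all }s\ge0\},\qquad k=1,\ldots,N .
\]
One of them must be $\R^m$, so that $\kappa(h)=\e^{hR_k}\kappa(0)$. The same $k$ occurs for uncountably
many $h$, and by analyticity the identity then holds for all $h\ge0$.
\end{proof}

Finally, we consider discrete time. By Corollary~\ref{cor:OU}, for every $h>0$ the sampled process
$(Y(nh))_{n\in\mathbb Z}$ has the autocovariance function of a sum of independent VAR$(1)$ processes with
iid noise and coefficient matrices $\e^{hR_1},\ldots,\e^{hR_N}$. A decomposition of this kind also exists
for VARMA processes which do not come from sampling.

\begin{corollary}\label{cor:VARMA}
Let $d\ge2$ and $r\in\N$ with $dr\ge6$. Let $X$ be a causal stationary $d$-dimensional VARMA$(p,q)$
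process with arbitrary orders $q\le p$ and autoregressive polynomial $\Phi$. Suppose that $\det\Phi(z)$
has $pd$ distinct zeros and that the spectral density of $X$ is positive definite everywhere. Then $X$ has
the autocovariance function of a finite sum of independent causal VAR processes of order at most $r$.
\end{corollary}

\begin{proof}
The leading coefficient of $\Phi$ is invertible and $q\le p$. So the spectral density $G$, as a rational
function of $z=\e^{-i\theta}$, is finite at $0$ and $\infty$. Thus $G\in\mathcal T_d$, and its poles are
simple. By Lemma~\ref{lem:transfer}, $(1+\omega^2)^{-r}G$ is a positive definite spectral function. It has
a pole of order at most $r\le dr-1$ at $-1$, and its other poles are simple. The proof of
Theorem~\ref{thm:main} gives \eqref{eq:main} for this function, with $Q=G(\pi)$. Since
$i\omega=(1-z)/(1+z)$, we obtain
\[
 G(\theta)=\sum_{k=1}^Nw_k\,\Phi_k(z)^{-1}Q\,\Phi_k(z)^{-\HH},\qquad
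 \Phi_k(z)=\Big(\frac{1+z}2\Big)^rP_k\Big(\frac{1-z}{1+z}\Big).
\]
Each $\Phi_k$ is a real matrix polynomial of degree at most $r$. It is invertible for $|z|\le1$, because
$P_k$ is stable and $\Phi_k(-1)=I_d$. Hence each term is the spectral density of a causal VAR process with
autoregressive polynomial $\Phi_k(0)^{-1}\Phi_k(z)$.
\end{proof}

\end{document}
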